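# Sharp asymptotics and optimal selection for generalized piecewise linear histograms

Claude

*Autonomous unpublished manuscript*

### Abstract

Berlinet, Hobza and Vajda bounded the expected $L_1$ error of the generalized piecewise linear histogram (GPLH) from above and below. They assumed equal bins, nonrandom split points away from the ends of the bins, and a $C^2$ density $f$ with bounded support. We replace their two bounds by an asymptotic equality, and then optimize over all partitions and split points. Suppose that $f$ has finitely many jumps, has a derivative of bounded variation between them, and satisfies a mild tail condition. Then the least expected error is $n^{-2/5}\big(C\int f^{2/5}|f''|^{1/5}+o(1)\big)$. The constant is $C_1\approx0.725$ for nonrandom partitions and split points, and $C_2\approx0.532$ if the split points may depend on the sample. If the partition may also depend on the sample, it is a number $C_3\in(0,C_2)$ defined by a variational problem for Brownian motion. Under the same assumptions, a GPLH computed from the data alone attains $C_3$. No other GPLH, even one chosen with knowledge of $f$, has a smaller error to order $n^{-2/5}$.

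AMS subject classification: Primary 62G07. Secondary 62G20.

Key Words: Density estimation. Piecewise linear histogram. Mean integrated absolute error. Exact constant. Data-dependent partition. Densitogram.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent real observations with law $\mu$, density $f$ and empirical measure $\mu_n$. The $L_1$ norm is written $\|\cdot\|$. A *partition* $\mathcal P$ is a locally finite partition of $\mathbb R$ into bounded intervals $[a,b)$, called bins. For a bin $A$ with centre $x_A$ and length $h=|A|$, put $w=w_A(x)=2(x-x_A)/h$.

A parameter $\alpha\in(0,1)$ splits $A$ into a left cell $A^-$ of length $\alpha h$ and a right cell $A^+$. We write $\beta=\min\{\alpha,1-\alpha\}$. Given one parameter for each bin, the *generalized piecewise linear histogram* (GPLH) of Berlinet, Hobza and Vajda (2002) is

$$f_n(x)=\frac{\mu_n(A)}{|A|}+w_A(x)\left(\frac{\mu_n(A^+)}{|A^+|}-\frac{\mu_n(A^-)}{|A^-|}\right),\qquad x\in A\in\mathcal P. \tag{1}$$

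On $A$ this is the affine function that gives both cells their empirical masses. If every $\alpha$ equals $1/2$, it is the *piecewise linear histogram* (PLH) of Beirlant, Berlinet and Györfi (1999).

Theorem 1 of Berlinet et al (2002) treats $C^2$ densities with bounded support, a common binwidth $h_n$, and nonrandom parameters whose smallest $\beta$ has lower limit $\beta_*>0$. It encloses $E\|f_n-f\|$ between two bounds, in which the coefficients of $\int\sqrt f/\sqrt{nh_n}$ are

$$\frac{2}{\sqrt{2\pi(1-\beta_*)}}\qquad\text{and}\qquad\frac{1+\beta_*^2}{\beta_*\sqrt{2\pi\beta_*}}. \tag{2}$$

The best resulting upper bound is about $1.09\,(\int\sqrt f)^{4/5}(\int|f''|)^{1/5}n^{-2/5}$. The PLH bound of Beirlant et al (1999), as quoted there, gives $0.95$ instead of $1.09$. These bounds do not identify the error, and they do not cover split points or partitions chosen from the data.

Exact $L_1$ asymptotics for kernel estimates are due to Devroye and Györfi (1985) and Hall and Wand (1988). Kogure (1987) found the asymptotic minimum of the mean integrated *squared* error of the ordinary histogram over nonrandom partitions. For piecewise polynomial estimates on data-dependent partitions, Acharya et al (2017) and Hao et al (2020, 2022) proved finite-sample $L_1$ inequalities valid for all densities. The linear fit of Hao et al (2020) is essentially the PLH. These inequalities multiply the approximation error by at least 2 and add a separate stochastic term, so they do not give the asymptotic constant. For kernel estimates with variable bandwidth, Devroye and Lugosi (2000) showed that no rule competes with the best bandwidth function for all densities.

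Our Theorem 1 is the exact form of the theorem of Berlinet et al. Its proof follows the normal approximation method of Devroye and Györfi. The main results are Theorem 2, which gives the least error over all partitions and split points, and Theorem 3, which attains it from the data. We know of no earlier exact constant for the best sample-dependent partition.

Three further ideas are borrowed. Localization combined with subadditivity goes back to Beardwood, Halton and Hammersley (1959). Selection by distance to a higher order pilot estimate is the principle of the double kernel method of Devroye (1989). Our pilot is tuned by a comparison rule of the type of Goldenshluger and Lepski (2011).

The results are stated in Section 2, evaluated for one density in Section 3, and proved in Section 4.

## 2 Exact and optimal errors of GPLH's

Let $q(w)=(3w^2-1)/2$ and

$$N(a,s,b)=\frac12\int_{-1}^1|a+sw-b\,q(w)|\,dw .$$

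The three arguments will describe the errors in mass, slope and curvature on a bin. With independent standard normal variables $Z,Z'$, put

$$\Psi_\alpha(\sigma,b)=E\,N\Big(\sigma Z,\ (2\alpha-1)b+\frac{\sigma Z'}{\sqrt{\alpha(1-\alpha)}},\ b\Big),\qquad \Psi_*(\sigma,b)=E\,N(\sigma Z,0,b).$$

For a bounded function $G$ on $[0,L]$ and $I=[u,v)$, write $G(I)=G(v)-G(u)$. Define

$$\Gamma_L(G;c)=\inf\sum_I N\big(G(I),\,0,\,c|I|^3/12\big),$$

the infimum being over finite partitions of $[0,L)$ into intervals. We call the summand the *cost* of $I$. With $W$ a standard Brownian motion, our constants are

$$C_1=\inf_{\eta>0}\Psi_{1/2}\Big(\frac1{\sqrt\eta},\frac{\eta^2}{12}\Big),\qquad C_2=\inf_{\eta>0}\Psi_*\Big(\frac1{\sqrt\eta},\frac{\eta^2}{12}\Big),\qquad C_3=\inf_{L>0}\frac{E\,\Gamma_L(W;1)}{L}.$$

Numerical evaluation gives $C_1\approx0.725$ and $C_2\approx0.532$. No proof uses these values.

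**Lemma 1.** (a) $N$ is a norm, it is even in $s$, $N(a,s,b)\ge N(a,0,b)$, and

$$\max\{|a|,\ |s|/2,\ 3|b|/8\}\le N(a,s,b)\le|a|+|s|/2+2|b|/5. \tag{3}$$

(b) If $\sigma>0$ and $\alpha\neq1/2$, then $\Psi_*(\sigma,b)<\Psi_{1/2}(\sigma,b)<\Psi_\alpha(\sigma,b)$.

(c) For $\sigma>0$ and real $c$, the quantities

$$\inf_\eta\Psi_{1/2}\Big(\frac\sigma{\sqrt\eta},\frac{c\eta^2}{12}\Big),\qquad\inf_\eta\Psi_*\Big(\frac\sigma{\sqrt\eta},\frac{c\eta^2}{12}\Big),\qquad\lim_{L\to\infty}\frac{E\,\Gamma_L(\sigma W;c)}L$$

equal $C_i\,\sigma^{4/5}|c|^{1/5}$ for $i=1,2,3$ respectively.

(d) $0<C_3<C_2<C_1$.

**Proof.** (a) The substitution $w\mapsto-w$ gives evenness, and convexity then shows that $s=0$ is a minimizer. For the lower bounds in (3), integrate $a+sw-bq$ against $1$, $\operatorname{sgn}w$ and $\operatorname{sgn}(|w|-1/2)$. For the upper bound use $\int_0^1|q|=2/(3\sqrt3)<2/5$.

(b) The function $m\mapsto EN(\sigma Z,m+\tau Z',b)$ is even and convex, hence smallest at $m=0$. At $m=0$ it increases strictly with $\tau\ge0$. Indeed, the expression inside the absolute value is normal with mean $-bq(w)$ and variance $\sigma^2+\tau^2w^2$.

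(c) Concatenating partitions shows that $L\mapsto E\Gamma_L(W;1)$ is subadditive. It is bounded on bounded sets, so $E\Gamma_L(W;1)/L\to C_3$. All three quantities are even in $c$. For $c\ne0$, rescale lengths by $(\sigma/|c|)^{2/5}$ and use homogeneity and Brownian scaling. For $c=0$ all three vanish.

(d) By (3), the infima defining $C_1$ and $C_2$ are attained, so (b) gives $C_2<C_1$. Let $\eta$ attain $C_2$. The single interval $[0,\eta)$ has expected cost $\eta C_2$. Its two halves cost strictly less when $W(\eta/2)$ and $W(\eta)$ are near zero, an event of positive probability. Hence $C_3<C_2$.

Finally, take any partition of $[0,3m)$ and spread the cost of each interval uniformly over it. If $[3i,3i+1]$ or $[3i+2,3i+3]$ contains no endpoint, it lies in an interval of length at least 1 and receives cost at least $1/32$, by (3). Otherwise $[3i,3i+3]$ receives at least

$$Y_i=\min\{|W(v)-W(u)|:\ u\in[3i,3i+1],\ v\in[3i+2,3i+3]\}.$$

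Since $P(Y_0>0)>0$, we obtain $C_3\ge\frac13E\min\{1/32,Y_0\}>0$. ■

For any density $f$, let $f''(x)=c$ if for some $b$

$$f(y)=f(x)+b(y-x)+\tfrac c2(y-x)^2+o\big((y-x)^2\big),\qquad y\to x, \tag{4}$$

and let $f''(x)=0$ if there is no such expansion. Put

$$J(f)=\int f^{2/5}|f''|^{1/5},\qquad f^*(x)=\sup_{|y-x|\le1}f(y).$$

Let $\mathcal F$ be the class of right-continuous densities with the following two properties.

* $\int\sqrt{f^*}<\infty$. For bounded $f$ it suffices that $f(x)=O(|x|^{-r})$ for some $r>2$.
* There is a finite set $\Sigma$ such that, on each component of $\mathbb R\setminus\Sigma$, $f$ is an indefinite integral of a function $f'$ of bounded variation.

For $f\in\mathcal F$, (4) holds almost everywhere, and $f''$ is the density of the absolutely continuous part of $df'$. By Hölder's inequality, $J(f)\le(\int\sqrt f)^{4/5}(\int|f''|)^{1/5}<\infty$. The class contains all $C^2$ densities with bounded support, the normal, Laplace, exponential and truncated exponential densities, and finite mixtures of these.

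Consider first nonrandom partitions and parameters. Let $h_n(x)$ and $\alpha_n(x)$ be the length and parameter of the bin containing $x$. Let $\bar h_n$ be the supremum of the bin lengths and $\lambda_n$ the infimum of the cell lengths.

**Theorem 1.** Let $f\in\mathcal F$, with $f'$ absolutely continuous on each component of $\mathbb R\setminus\Sigma$. Suppose that the points of $\Sigma$ are endpoints of bins, that $\bar h_n\to0$ and that $n\lambda_n\to\infty$. Then

$$E\|f_n-f\|=\int\Psi_{\alpha_n(x)}\left(\sqrt{\frac{f(x)}{nh_n(x)}},\ \frac{f''(x)h_n(x)^2}{12}\right)dx+o\Big(\bar h_n^2+\frac1{\sqrt{n\lambda_n}}\Big). \tag{5}$$

By (3), $\Psi_\alpha(\sigma,b)\ge\max\{\sigma/\sqrt{2\pi\beta},\,3|b|/8\}$. Together with Lemma 1(b), this gives the next statement.

**Corollary 1.** Assume in addition that the bins have a common length $h_n$, that the ratio of the largest to the smallest $\beta$ stays bounded, and that $\int|f''|>0$. Then the ratio of $E\|f_n-f\|$ to the integral in (5) tends to 1. If $n^{1/5}h_n\to\eta\in(0,\infty)$ and all parameters equal a fixed $\alpha$, then

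$$n^{2/5}E\|f_n-f\|\to\int\Psi_\alpha\big(\sqrt{f/\eta},\ f''\eta^2/12\big), \tag{6}$$

and $\alpha=1/2$ is the unique minimizer of this limit.

The hypotheses of Theorem 1 of Berlinet et al (2002) imply those of the first assertion, which also allows $\beta\to0$. For a common $\alpha$, the exact counterpart of the coefficients (2) is

$$\Psi_\alpha(1,0)=\sqrt{\frac2\pi}\int_0^1\sqrt{1+\frac{w^2}{\alpha(1-\alpha)}}\,dw\ \sim\ \frac1{\sqrt{2\pi\beta}}\qquad(\beta\to0).$$

Thus neither coefficient in (2) has the right order for small $\beta$.

We now remove all restrictions on the partition and on the family $\boldsymbol\alpha$ of parameters. Define

$$R_n^{(1)}=\inf_{\mathcal P,\boldsymbol\alpha}E\|f_n-f\|,\qquad R_n^{(2)}=\inf_{\mathcal P}E\inf_{\boldsymbol\alpha}\|f_n-f\|,\qquad R_n^{(3)}=E\inf_{\mathcal P,\boldsymbol\alpha}\|f_n-f\|.$$

Every rule for choosing a GPLH, even one that uses both the sample and $f$, has expected error at least $R_n^{(3)}$.

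**Theorem 2.** Let $i\in\{1,2,3\}$. For every density $f$,

$$\liminf_{n\to\infty}n^{2/5}R_n^{(i)}\ge C_i\,J(f).$$

For every $f\in\mathcal F$,

$$\lim_{n\to\infty}n^{2/5}R_n^{(i)}=C_i\,J(f).$$

The smallest of these limits is attained by the following two-step rule, defined for $n\ge2$.

*Step 1.* Tile $\mathbb R$ by intervals $B$ of length $n^{-1/8}$, and write $\|\cdot\|_B$ for the norm of $L_1(B)$. Let $k$ and $k'$ range over the numbers $1,2,4,\dots$ not exceeding $n$. Cut $B$ into $k$ equal bins, and let $p_k$ be the piecewise quadratic projection estimate: on each of these bins $A$,

$$p_k(x)=\int_A\kappa(x,y)\,\mu_n(dy),\qquad\kappa(x,y)=\frac{1+3w_A(x)w_A(y)+5q(w_A(x))\,q(w_A(y))}{|A|}.$$

Put

$$v_k=5\sqrt{k\mu_n(B)/n},\qquad\Delta_k=\max_{k'\ge k}\big(\|p_k-p_{k'}\|_B-2v_{k'}\big)_+ .$$

The pilot $\tilde f_n$ equals $p_{\hat k}$ on $B$, where $\hat k$ minimizes $\Delta_k+2v_k$.

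*Step 2.* Let $\mathcal G_n$ be the set of GPLH's whose bins have length at most 1 and whose endpoints and split points lie in the lattice $n^{-1/5}2^{-\lceil\log_2n\rceil}\mathbb Z$. A GPLH vanishes on empty bins, so $\mathcal G_n$ is a finite set of functions. Let $\hat f_n$ minimize $\|g-\tilde f_n\|$ over $g\in\mathcal G_n$. Ties in both steps are broken by a fixed rule.

**Theorem 3.** For every $f\in\mathcal F$,

$$E\,\Big|\,n^{2/5}\|\hat f_n-f\|-C_3J(f)\Big|\to0 .$$

If moreover $J(f)>0$, then $\|\hat f_n-f\|\big/\inf_{\mathcal P,\boldsymbol\alpha}\|f_n-f\|\to1$ in probability.

A GPLH can take negative values, and Berlinet et al were interested in *densitograms*, that is, histogram-type estimates which are true densities. A classical device (see Devroye and Györfi (1985)) supplies one. On each nonempty bin $A$, replace $g=\hat f_n$ by $g_+\,\mu_n(A)/\int_Ag_+$, and call the result $\hat f_n^{\,\sharp}$. Then $\int_A|\hat f_n^{\,\sharp}-g_+|=\int_Ag_-$, while $\int_A|g-f|=\int_A|g_+-f|+\int_Ag_-$. So the error does not increase.

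**Corollary 2.** The estimate $\hat f_n^{\,\sharp}$ is a probability density for every sample. For every $f\in\mathcal F$, $\limsup n^{2/5}E\|\hat f_n^{\,\sharp}-f\|\le C_3J(f)$.

**Remark 1.** Nonrandom split points cannot improve on the PLH in (6), but sample-dependent ones can. As the split point approaches the end of a bin, the slope in (1) fluctuates widely and passes close to the correct slope. For $f\in\mathcal F$ with $J(f)>0$, the estimate $\hat f_n$ asymptotically matches the best nonrandom GPLH with a fraction $(C_3/C_1)^{5/2}<(C_2/C_1)^{5/2}\approx0.46$ of the observations.

**Remark 2.** The limits hold for each fixed $f$, and no uniformity over $\mathcal F$ is claimed. Optimality refers to GPLH's. The proof of the lower bound with $C_3$ covers all estimates that are affine on the bins of some partition and give each bin its empirical mass. It does not cover arbitrary estimates: the pilot itself has error $o(n^{-2/5})$ at each fixed $f\in\mathcal F$. We have no closed form or numerical value for $C_3$.

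## 3 Example: The truncated exponential density

Berlinet et al (2002) ran simulations for the density proportional to $e^{-2.6x}$ on $[0,1.3)$. Here $\int\sqrt f\approx1.029$, $\int|f''|=6.76$ and $J(f)\approx1.478$. Table 1 evaluates the asymptotic formulas numerically. It does not report simulations.

| Quantity | Coefficient of $n^{-2/5}$ |
|---|---|
| Best upper bound of Berlinet et al (2002) | 1.64 |
| Upper bound of Beirlant et al (1999) | 1.42 |
| Exact error for the best equal bins, from (6) | 1.10 |
| $R_n^{(1)}$ | 1.07 |
| $R_n^{(2)}$ | 0.79 |
| $R_n^{(3)}$ and the error of $\hat f_n$ | $C_3J(f)<0.79$ |

**Table 1.** Asymptotic errors for the truncated exponential density.

For the PLH, the limit (6) is smallest near $\eta=1.52$. The two earlier upper bounds led to the choices $\eta=1.144$ and $\eta=1.353$, at which (6) is about $1.17$ and $1.11$. This accounts for the observation of Berlinet et al that the binwidth derived from the PLH bound is too small. Their simulated PLH errors with the second choice, for $1000\le n\le10000$, lie between $1.02\,n^{-2/5}$ and $1.07\,n^{-2/5}$.

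## 4 Proofs of Theorems 1–3

We use the Efron–Stein inequality and the following two results.

* (Goldstein (2010), Theorem 1.1.) If $\xi_1,\dots,\xi_n$ are i.i.d. and centred with variance $v>0$, the Wasserstein distance of order 1 between their average and $\sqrt{v/n}\,Z$ is at most $E|\xi_1|^3/(nv)$.
* (Komlós, Major and Tusnády (1975).) Let $F$ be the distribution function of $\mu$. On a suitable probability space there are Brownian motions $V_n$ such that, uniformly in $y$,
$$(\mu_n-\mu)((-\infty,y))=n^{-1/2}\{V_n(F(y))-F(y)V_n(1)\}+O_P(n^{-1}\log n).$$

Let $M_n$ be the infimum of $\|g-f\|$ over all functions of the form $g=\mu_n(A)/|A|+S_Aw_A$ on the bins $A$ of some partition, with arbitrary real $S_A$, finitely many of them nonzero. We call these functions *mass-matching*. Every GPLH is mass-matching, so $EM_n\le R_n^{(3)}$. The map $y\mapsto\mu_n((-\infty,y))$ is left-continuous. Hence all sample-dependent infima below can be restricted to rational parameters and are measurable.

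For $f\in\mathcal F$, let $\nu_c$ be the total variation measure of $df'-c\,dx$ on $\mathbb R\setminus\Sigma$. The measure $\nu=\nu_0$ is finite.

**Lemma 2.** Let $f\in\mathcal F$, let $A$ be a bin of length $h$ whose interior misses $\Sigma$, and let $c\in\mathbb R$. Some polynomial with constant second derivative $c$ is within $h\nu_c(A)$ of $f$ on $A$. Moreover, for every $\alpha$,

$$\Big|Ef_n-f-\frac{ch^2}{12}\big((2\alpha-1)w-q(w)\big)\Big|\le4h\,\nu_c(A)\quad\text{on }A. \tag{7}$$

**Proof.** The derivative of $f(x)-cx^2/2$ oscillates by at most $\nu_c(A)$ inside $A$. This gives the first assertion.

Put $\ell=1_{A^+}/(1-\alpha)-1_{A^-}/\alpha$ and let $\langle\cdot\rangle$ denote the average over $A$. Direct integration gives

$$\langle\ell\rangle=0,\quad\langle|\ell|\rangle=2,\quad\langle\ell^2\rangle=\frac1{\alpha(1-\alpha)},\quad\langle\ell w\rangle=1,\quad\langle\ell q(w)\rangle=2\alpha-1. \tag{8}$$

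By (1), $Ef_n=Tf$, where $Tg=\langle g\rangle+w\langle\ell g\rangle$. By (8), $T$ fixes affine functions, maps $q(w)$ to $(2\alpha-1)w$, and satisfies $\sup_A|Tg-g|\le4\sup_A|g|$. A polynomial with second derivative $c$ is an affine function plus $ch^2q(w)/12$, and (7) follows. ■

Call an interval *clean* if its closure misses $\Sigma$. For an interval $B$ cut into $k$ equal bins, let $a_k(B)$ be the expected error on $B$ of the PLH. Let $d_k(B)$ be the $L_1(B)$ distance from $f$ to the piecewise quadratics on these bins, and put $b_k(B)=d_k(B)+\sqrt{k\mu(B)/n}$.

**Lemma 3.** Let $f\in\mathcal F$ and $H=|B|\le n^{-1/8}$.

(a) If $B$ is clean and $\delta/2<n^{1/5}H/k\le\delta$, then for every $c$

$$\frac{n^{2/5}a_k(B)}H\le3\sqrt{\frac{\mu(B)}{\delta H}}+4\delta^2\frac{\nu(B)}H, \tag{9}$$

$$\frac{n^{2/5}b_k(B)}H\le2\sqrt{\frac{\mu(B)}{\delta H}}+\delta^2\frac{\nu_c(B)}H. \tag{10}$$

(b) If $k\asymp n^{7/24}$, then $a_k(B)+b_k(B)=O(n^{-5/12})=o(n^{-2/5})$, uniformly in $B$, clean or not.

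**Proof.** On a bin, the PLH equals $h^{-1}\{\mu_n(A^-)(1-2w)+\mu_n(A^+)(1+2w)\}$, and $\langle|1\pm2w|\rangle=5/4$. By the Cauchy–Schwarz inequality,

$$E\|f_n-Ef_n\|_B\le\tfrac54\sqrt{2k\mu(B)/n}.$$

If $B$ is clean, Lemma 2 gives $\|Ef_n-f\|_B\le4(H/k)^2\nu(B)$ and $d_k(B)\le(H/k)^2\nu_c(B)$. This proves (a).

For any $B$, approximation by constants bounds both quantities by $4H/k$ times the variation of $f$ on $B$. That variation is bounded uniformly in $B$, and $\mu(B)=O(H)$. This proves (b). ■

We will apply Lemma 3 to tilings of $\mathbb R$ by intervals of length $H=H_n\to0$. Let $B_n(x)$ be the tile containing $x$. At most $2\,\mathrm{card}\,\Sigma$ tiles are not clean. By the differentiation theorem for measures, for almost every $x$,

$$\frac{\mu(B_n(x))}H\to f(x),\qquad\frac{\nu(B_n(x))}H\to|f''(x)|,\qquad\frac{\nu_{f''(x)}(B_n(x))}H\to0. \tag{11}$$

Suppose that functions $e_n\ge0$ vanish off the clean tiles. Suppose also that, for each $\delta\in\{1,\frac12,\frac14,\dots\}$ and all large $n$, they are bounded on each clean tile by the right side of (9). Then

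$$\limsup_n\int e_n\le\int\limsup_ne_n. \tag{12}$$

Indeed, $\int e_n\le\int\min\{e_n,3\sqrt{f^*/\delta}\}+4\delta^2\nu(\mathbb R\setminus\Sigma)$. Apply the reverse Fatou lemma and let $\delta\to0$.

In Lemmas 4–7 the density is arbitrary and $x$ is a *regular point*, meaning that $f(x)>0$ and (4) holds. We write $\sigma=\sqrt{f(x)}$, $c=f''(x)$ and $j(x)=f(x)^{2/5}|f''(x)|^{1/5}$. For an interval $I$ split by $\alpha$ into $I^-$ and $I^+$, put

$$s_I(\alpha;G)=\frac{G(I^+)}{|I^+|}-\frac{G(I^-)}{|I^-|}+(2\alpha-1)\frac{c|I|^2}{12}.$$

**Lemma 4.** Fix $L>0$. Let $\varepsilon=\varepsilon_n$ satisfy $n\varepsilon^5\to1$, and let $B_n=[y_n,y_n+L\varepsilon)$ be nonrandom intervals containing $x$. Put

$$G_n(u)=\varepsilon^{-3}(\mu_n-\mu)([y_n,y_n+\varepsilon u)),\qquad0\le u\le L.$$

(a) The second moments of $G_n(u)$ are bounded uniformly in $u$, for large $n$. On a suitable probability space there are Brownian motions $W_n$ with $\sup|G_n-\sigma W_n|\to0$ in probability.

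(b) There are numbers $\rho_n\to0$ such that the following holds for all intervals $I\subset[0,L)$, with $l=|I|$ and $A=y_n+\varepsilon I$. For every affine $g$,

$$\varepsilon^{-3}\int_A|g-f|\ge|c|l^3/32-l\rho_n. \tag{13}$$

If also $\int_Ag=\mu_n(A)$, then for some real $s$

$$\Big|\varepsilon^{-3}\int_A|g-f|-N\big(G_n(I),\,ls,\,cl^3/12\big)\Big|\le2l\rho_n. \tag{14}$$

If $g$ is given by (1), then (14) holds with $|s-s_I(\alpha;G_n)|\le2\rho_n$.

(c) For fixed $I$ and $\alpha$,

$$EN\big(\sigma W(I),\,l\,s_I(\alpha;\sigma W),\,cl^3/12\big)=l\,\Psi_\alpha\big(\sigma/\sqrt l,\,cl^2/12\big).$$

The same identity holds with $0$ as the middle argument of $N$ and $\Psi_*$ in place of $\Psi_\alpha$.

**Proof.** (a) We have $EG_n(u)^2\le\varepsilon^{-6}\mu(B_n)/n=O(1)$. By the Komlós–Major–Tusnády approximation, uniformly in $u$,

$$G_n(u)=(n\varepsilon^5)^{-1/2}\,\tilde V_n\big(\mu([y_n,y_n+\varepsilon u))/\varepsilon\big)+O_P(n^{-1/10}),$$

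where $\tilde V_n(t)=\varepsilon^{-1/2}\{V_n(F(y_n)+\varepsilon t)-V_n(F(y_n))\}$ is a Brownian motion. Its argument tends to $\sigma^2u$ uniformly. Take $W_n(u)=\tilde V_n(\sigma^2u)/\sigma$.

(b) By (4), $f(y_n+\varepsilon u)$ is an affine function of $u$ plus $\varepsilon^2(cu^2/2+r_n(u))$, where $\rho_n=\sup|r_n|\to0$. So on $A$ we can write

$$f=a+bw+\varepsilon^2\big(cl^2q(w)/12+r_n\big).$$

Now (3) gives (13). If $g=\mu_n(A)/|A|+Sw$ and $s=\varepsilon^{-2}(S-b)$, then

$$\varepsilon^{-2}(g-f)=G_n(I)/l+sw-cl^2q(w)/12+\langle r_n\rangle-r_n,$$

which gives (14). For the slope in (1), the identities (8) give $s=s_I(\alpha;G_n)+\langle\ell r_n\rangle$.

(c) The jointly normal variables $W(I)$ and $W(I^+)/|I^+|-W(I^-)/|I^-|$ are uncorrelated. Their variances are $l$ and $1/(l\alpha(1-\alpha))$. ■

The argument for (13) also shows that, for intervals $D$ with $x$ in their closure and $|D|\to0$,

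$$\inf_{g\text{ affine}}\int_D|g-f|\ge\big(|c|/32-o(1)\big)|D|^3. \tag{15}$$

**Lemma 5.** Let $c\ne0$, and let $A_n\ni x$ be nonrandom bins of lengths $h_n\to0$, with nonrandom parameters $\alpha_n$. Then

$$\liminf_n\frac{n^{2/5}}{h_n}E\int_{A_n}|f_n-f|\ge C_1j(x),\qquad\liminf_n\frac{n^{2/5}}{h_n}E\inf_\alpha\int_{A_n}|f_n-f|\ge C_2j(x).$$

**Proof.** A centred binomial variable $Y$ with variance $v$ has $EY^4\le3v^2+v$. Hölder's inequality then gives $E|Y|\ge v/\sqrt{1+3v}$. Consequently, if intervals $D_n$ approach $x$ and $n^{1/5}|D_n|\to0$, then

$$n^{2/5}\,\frac{E|\mu_n(D_n)-\mu(D_n)|}{|D_n|}\ge\text{const}\cdot n^{2/5}\min\{1,(n|D_n|)^{-1/2}\}\to\infty. \tag{16}$$

Passing to subsequences, we may assume that $n^{1/5}h_n\to\eta\in[0,\infty]$ and $\alpha_n\to\alpha\in[0,1]$. If $\eta=\infty$, both expressions in the lemma tend to infinity by (15). If $\eta=0$, they do so by (16), because $\int_{A_n}|f_n-f|\ge|\mu_n(A_n)-\mu(A_n)|$.

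Otherwise apply Lemma 4 with $L=\eta$, $\varepsilon=h_n/\eta$ and $I=[0,\eta)$. By (14), Lemma 1(a) and Fatou's lemma, the second lower limit is at least $\Psi_*(\sigma/\sqrt\eta,c\eta^2/12)\ge C_2j(x)$. If $0<\alpha<1$, the first is at least $\Psi_\alpha(\sigma/\sqrt\eta,c\eta^2/12)\ge C_1j(x)$.

If $\alpha=0$, then (16) with $D_n=A_n^-$ gives $E|G_n(I^-)|/|I^-|\to\infty$. The other terms of $s_I(\alpha_n;G_n)$ are bounded in mean. By (14) and (3), the first expression tends to infinity. The case $\alpha=1$ is symmetric. ■

In Lemmas 6–8, $\varepsilon=n^{-1/5}$, $L\in\{1,2,4,\dots\}$, and the tiles are $[mL\varepsilon,(m+1)L\varepsilon)$, $m\in\mathbb Z$.

**Lemma 6.** Let $c\ne0$, and let $Y_n(x)=\varepsilon^{-3}\inf_g\int_{B_n(x)}|g-f|$, the infimum being over all mass-matching functions. There is a finite $K(\sigma,c)$, not depending on $L$, such that

$$\liminf_nEY_n(x)\ge E\,\Gamma_L(\sigma W;c)-K(\sigma,c).$$

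**Proof.** We first show that $\Gamma_L(\cdot\,;c)$ is uniformly continuous for the supremum norm. Take a partition of $[0,L)$ and $\delta>0$. In each maximal run of intervals shorter than $\delta$, merge consecutive intervals into groups with lengths in $[\delta,2\delta)$, leaving at most one shorter group. The new partition has at most $2L/\delta+1$ intervals. By (3), a group of length $l$ costs at most $|c|\delta^2l$ more than its members did. It follows that

$$|\Gamma_L(G;c)-\Gamma_L(G';c)|\le|c|\delta^2L+(4L/\delta+2)\sup|G-G'|$$

for every $\delta>0$, which proves the continuity.

Next we deal with bins that cross the ends of the tile. Let $O_i(G)$ be the oscillation of $G$ on $[i-1,i]$, let $t_i=|c|(i-1)^2/32-|c|$, and put

$$Q_L(G)=\sum_{i=1}^L\big(O_i(G)-t_i\big)_++\sum_{i=1}^L\big(O_{L+1-i}(G)-t_i\big)_+ .$$

This functional is also uniformly continuous. Since $O_1(W)$ has Gaussian tails,

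$$EQ_L(\sigma W)\le2\sum_{i\ge1}E\big(O_1(\sigma W)-t_i\big)_+=:K(\sigma,c)<\infty.$$

The bins of a mass-matching $g$ induce, after rescaling, a finite partition of $[0,L)$. Every piece other than the first and last is a whole bin. By (14) and Lemma 1(a), its cost for $G_n$ is at most its contribution to $\varepsilon^{-3}\int|g-f|$ plus $2l\rho_n$.

The first piece $[0,l)$ contributes at least $|c|l^3/32-l\rho_n$, by (13). Cut it at the integers. Since $\sum_{i\le\lceil l\rceil}(i-1)^2\le l^3$, the resulting intervals cost at most

$$\sum_{i\le\lceil l\rceil}\big(O_i(G_n)+|c|\big)\le\frac{|c|l^3}{32}+\sum_{i=1}^L\big(O_i(G_n)-t_i\big)_+ .$$

Treat the last piece symmetrically, if it is distinct from the first. We obtain a partition of $[0,L)$ whose total cost is at most $\varepsilon^{-3}\int_{B_n(x)}|g-f|+Q_L(G_n)+2L\rho_n$. Hence

$$Y_n(x)\ge\big(\Gamma_L(G_n;c)-Q_L(G_n)\big)_+-2L\rho_n .$$

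Lemma 4(a), the continuity of both functionals and Fatou's lemma complete the proof. ■

For a tile $B$, define $r_n^{(i)}(B)$ as $R_n^{(i)}$ was defined, but using finite partitions of $B$ and the error on $B$. For $i=3$, require also that all endpoints and split points lie in the lattice of Step 2. Joining the choices made on the tiles gives, once $L\varepsilon\le1$,

$$R_n^{(i)}\le\sum_Br_n^{(i)}(B)\quad(i=1,2),\qquad R_n^{(3)}\le E\min_{g\in\mathcal G_n}\|g-f\|\le\sum_Br_n^{(3)}(B). \tag{17}$$

**Lemma 7.** At every regular point $x$, and for $i=1,2,3$,

$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \frac{r_n^{(i)}(B_n(x))}{L\varepsilon^3}\le C_i\,j(x).$$

**Proof.** A *design* $\mathcal D$ is a finite partition of $[0,L)$ with a parameter $\alpha_I$ for each interval. It defines a GPLH on $B_n(x)$. Let $\mathcal E_n(\mathcal D)$ be $\varepsilon^{-3}$ times its error there, and put

$$\mathcal E(\mathcal D)=\sum_IN\big(\sigma W(I),\ |I|\,s_I(\alpha_I;\sigma W),\ c|I|^3/12\big).$$

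By Lemma 4, for finitely many designs the variables $\mathcal E_n(\mathcal D)$ converge jointly in law to the $\mathcal E(\mathcal D)$, and they have bounded second moments. Thus, for any sequence of designs,

$$\lim_{m\to\infty}\lim_{n\to\infty}E\min_{p\le m}\mathcal E_n(\mathcal D_p)=E\inf_p\mathcal E(\mathcal D_p). \tag{18}$$

For $i=1$, fix $\eta>0$ and use $\lceil L/\eta\rceil$ equal intervals with parameters $1/2$. Their length $l$ tends to $\eta$ as $L\to\infty$. By Lemma 4(c), $E\mathcal E(\mathcal D)/L=\Psi_{1/2}(\sigma/\sqrt l,cl^2/12)$. Take the infimum over $\eta$ and use Lemma 1(c).

For the other two cases, fix an interval $I$. The function $\alpha\mapsto s_I(\alpha;\sigma W)$ is continuous on $(0,1)$. By the local law of the iterated logarithm, its upper and lower limits as $\alpha\to0$ are almost surely $+\infty$ and $-\infty$. It therefore has a zero, and

$$\inf\{|s_I(\alpha;\sigma W)|:\ \alpha\text{ a dyadic rational in }(0,1)\}=0\quad\text{a.s.} \tag{19}$$

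For $i=2$, use the same equal intervals with all choices of dyadic parameters. By (19) and Lemma 4(c), the right side of (18) is $L\Psi_*(\sigma/\sqrt l,cl^2/12)$. Conclude as before.

For $i=3$, use all designs with dyadic endpoints and dyadic parameters. Any finite number of them fit the lattice when $n$ is large. Almost surely (19) holds for all intervals with dyadic endpoints at once. Since $W$ is continuous, the right side of (18) is $E\Gamma_L(\sigma W;c)$. Now apply Lemma 1(c). ■

**Lemma 8.** For $f\in\mathcal F$ and $i=1,2,3$,

$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ n^{2/5}\sum_Br_n^{(i)}(B)\le C_iJ(f).$$

**Proof.** If $k\le n/2$ is a power of two, the PLH with $k$ equal bins fits the lattice, so $r_n^{(i)}(B)\le a_k(B)$. By Lemma 3(b), the tiles that are not clean contribute $o(n^{-2/5})$ to the sum.

Put $e_n(x)=r_n^{(i)}(B_n(x))/(L\varepsilon^3)$ on clean tiles and $e_n=0$ elsewhere. Then $\int e_n$ is $n^{2/5}$ times the sum over clean tiles. By (9) with $k=L/\delta$, inequality (12) applies. By (9) and (11), almost everywhere,

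$$\limsup_ne_n\le3\sqrt{f/\delta}+4\delta^2|f''|,\qquad\delta=1,\tfrac12,\tfrac14,\dots$$

With $\delta=1$ this is an integrable bound that does not depend on $L$. Letting $\delta\to0$ shows that $\limsup_ne_n=0$ almost everywhere on $\{f=0\}$. Almost every other point is regular. The claim follows from Lemma 7 and the reverse Fatou lemma as $L\to\infty$. ■

**Lemma 9.** For $f\in\mathcal F$, the pilot satisfies $E\|\tilde f_n-f\|=o(n^{-2/5})$.

**Proof.** Fix a tile $B$ of length $H=n^{-1/8}$. We may assume $\mu(B)>0$, since otherwise the error on $B$ is zero. On a bin $A$ we have $\int_A\kappa(x,y)^2dx=\kappa(y,y)\le9/|A|$, and hence $\int_A|\kappa(x,y)|\,dx\le3$. The kernel reproduces quadratics. Writing $D_k=\|p_k-Ep_k\|_B$ and $d_k=d_k(B)$, we obtain

$$\|p_k\|_B\le3\mu_n(B),\qquad\|Ep_k-f\|_B\le4d_k,\qquad ED_k\le\Big(H\int_B\operatorname{Var}p_k\Big)^{1/2}\le3\sqrt{k\mu(B)/n}.$$

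Replacing $X_i$ by an independent copy $X_i'$ changes $D_k$ by at most $3(1_B(X_i)+1_B(X_i'))/n$. The Efron–Stein inequality gives $\operatorname{Var}D_k\le18\mu(B)/n$. So $U=\max_k|D_k-ED_k|$ satisfies

$$EU\le(1+\log_2n)\sqrt{18\mu(B)/n}.$$

Fix $k$. Considering the cases $\hat k\ge k$ and $\hat k<k$, we get

$$\|p_{\hat k}-p_k\|_B\le\max\{\Delta_k+2v_{\hat k},\ \Delta_{\hat k}+2v_k\}\le2\Delta_k+4v_k .$$

On the event $\mu_n(B)\ge\mu(B)/2$ we have $D_{k'}\le v_{k'}+U$ for every $k'$. The spaces of piecewise quadratics are nested, so $d_{k'}\le d_k$ for $k'\ge k$. Therefore $\Delta_k\le8d_k+2U$ on this event, and

$$\|p_{\hat k}-f\|_B\le20d_k+5v_k+5U.$$

The complementary event has probability at most $2/\sqrt{n\mu(B)}$, and on it $\|p_{\hat k}-f\|_B\le\frac52\mu(B)$. Since $Ev_k\le5\sqrt{k\mu(B)/n}$, there is an absolute constant $K$ such that

$$E\|\tilde f_n-f\|_B\le K\min_kb_k(B)+K\log n\,\sqrt{\mu(B)/n}.$$

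We now sum over $B$. As $\sum_B\sqrt{\mu(B)}\le H^{-1/2}\int\sqrt{f^*}$, the last terms add up to $O(n^{-7/16}\log n)=o(n^{-2/5})$. By Lemma 3(b), the tiles that are not clean contribute $o(n^{-2/5})$.

Put $e_n(x)=n^{2/5}H^{-1}\min_kb_k(B_n(x))$ on clean tiles and $e_n=0$ elsewhere. Since $n^{1/5}H\to\infty$, for every fixed $\delta>0$ and large $n$ some admissible $k$ satisfies the condition of Lemma 3(a). By (10) with $c=0$, inequality (12) applies. By (10) with $c=f''(x)$, together with (11),

$$\limsup_ne_n(x)\le2\sqrt{f(x)/\delta}\quad\text{for almost every }x.$$

Letting $\delta\to\infty$ shows that $e_n\to0$ almost everywhere. Hence $\int e_n\to0$ by (12). ■

**Proof of Theorem 1.** Assume $\bar h_n\le1$. Let $x$ lie in a bin $A$ of length $h$, with $w=w_A(x)$. In the notation of Lemma 2, $f_n(x)$ is the average of the variables

$$\xi_i=h^{-1}1_A(X_i)\big(1+w\,\ell(X_i)\big),\qquad|\xi_i|\le2/\lambda_n .$$

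Put $\tau^2=\langle(1+w\ell)^2\rangle=1+w^2/(\alpha(1-\alpha))$, where $w$ is held fixed in the average. Then $\tau^2\le3/\beta$, so $\tau^2/(nh)\le3/(n\lambda_n)$. The variance of $f_n(x)$ is

$$z_n(x)^2=\frac{\tau^2}{nh}\,\varphi_n(x),\qquad\varphi_n(x)=\frac{\langle(1+w\ell)^2f\rangle-h\,(Tf(x))^2}{\tau^2}.$$

Here $0\le\varphi_n\le f^*$. Since $|Tf|\le3f^*$, we also have $\varphi_n(x)\to f(x)$ for $x\notin\Sigma$. By Goldstein's bound, and the trivial bound $2z_n$ on the same Wasserstein distance,

$$\Big|E|f_n(x)-f(x)|-E|Tf(x)-f(x)+z_n(x)Z|\Big|\le\min\Big\{\frac4{n\lambda_n},\ 2\sqrt{\frac{3f^*(x)}{n\lambda_n}}\Big\}.$$

By dominated convergence, the integral of the right side is $o((n\lambda_n)^{-1/2})$.

Let $c_A=\langle f''\rangle$, $b_A=c_Ah^2/12$ and $\sigma_A=\sqrt{\langle f\rangle/(nh)}$. We make two replacements in $\int E|Tf-f+z_nZ|$. Replacing $z_n$ by $\tau\sigma_A$ changes it by at most

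$$\sqrt{\frac3{n\lambda_n}}\int\Big|\sqrt{\varphi_n}-\sqrt{\langle f\rangle}\Big|=o\big((n\lambda_n)^{-1/2}\big),$$

again by dominated convergence. By (7), replacing $Tf-f$ by $b_A((2\alpha-1)w-q(w))$ changes it by at most

$$4\bar h_n^2\sum_A\int_A|f''-c_A|=o(\bar h_n^2),$$

because the bin averages of an integrable function converge to it in $L_1$. After both replacements, the integral over $A$ is exactly $h\Psi_\alpha(\sigma_A,b_A)$.

Finally, since $N$ is a norm,

$$|\Psi_\alpha(\sigma,b)-\Psi_\alpha(\sigma',b')|\le\sqrt{3/\beta}\,|\sigma-\sigma'|+|b-b'|.$$

So $\langle f\rangle$ and $c_A$ may be replaced by $f(x)$ and $f''(x)$, with errors of the same two orders. This proves (5). ■

**Proof of Theorem 2.** The upper bounds for $f\in\mathcal F$ follow from (17) and Lemma 8. For the lower bounds let $f$ be any density, and let $\Omega$ be the set of regular points with $f''\ne0$. Then $J(f)=\int_\Omega j$.

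Let $i=1$ or $2$. We may assume that the lower limit is finite and pass to a subsequence attaining it. Choose partitions, and for $i=1$ parameters, whose expected error is within $1/n$ of $R_n^{(i)}$. These errors tend to zero.

For $x\in\Omega$, the length of the bin containing $x$ must then tend to zero. Otherwise, for some arbitrarily small fixed $r>0$, that bin would infinitely often contain $(x-r,x)$ or $(x,x+r)$. By (15), the error would then be bounded away from zero along a subsequence. Thus Lemma 5 applies at every $x\in\Omega$, and Fatou's lemma gives the bound $C_iJ(f)$.

For $i=3$, summing over the tiles gives $n^{2/5}EM_n\ge L^{-1}\int EY_n(x)\,dx$. By Lemma 6 and Fatou's lemma,

$$\liminf_nn^{2/5}EM_n\ge\int_\Omega\frac1L\Big(E\,\Gamma_L\big(\sqrt{f(x)}\,W;f''(x)\big)-K\big(\sqrt{f(x)},f''(x)\big)\Big)_+dx .$$

Let $L\to\infty$. Lemma 1(c) and a second use of Fatou's lemma give

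$$\liminf_nn^{2/5}EM_n\ge C_3J(f). \tag{20}$$

Since $R_n^{(3)}\ge EM_n$, the proof is complete. ■

**Proof of Theorem 3.** By the definition of $\hat f_n$ and the triangle inequality,

$$M_n\le\inf_{\mathcal P,\boldsymbol\alpha}\|f_n-f\|\le\|\hat f_n-f\|\le\min_{g\in\mathcal G_n}\|g-f\|+2\|\tilde f_n-f\|. \tag{21}$$

By (17), Lemmas 8 and 9, and (20), the expectation of each member of (21), multiplied by $n^{2/5}$, tends to $C_3J(f)$. In particular $n^{2/5}(\|\hat f_n-f\|-M_n)\to0$ in mean.

Fix a partition and slopes $S_A$. Changing one observation changes the corresponding mass-matching function by at most $2/n$ in $L_1$. It therefore changes $M_n$ by at most $2/n$, and the Efron–Stein inequality gives $\operatorname{Var}M_n\le2/n$. Hence $n^{2/5}M_n\to C_3J(f)$ in mean. By (21), the same holds for $n^{2/5}\|\hat f_n-f\|$ and for $n^{2/5}\inf_{\mathcal P,\boldsymbol\alpha}\|f_n-f\|$. Both assertions follow. ■
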